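# Sharp Rates for ProxSkip

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case linear rate of ProxSkip on smooth, strongly convex composite problems up to a factor $1+p/4$, for every step size $\gamma<2/L$ and every probability $p$ of calling the proximal operator. The rate is determined exactly in three cases: in an explicit parameter region, for all parameters when the smooth part is quadratic, and for all parameters in the continuous limit. Our guarantee is strictly faster than that of Hu and Huang (2023) wherever theirs applies. It is also strictly faster than that of Condat and Richtárik (2023) whenever the proximal operator is the bottleneck. For condition number $\kappa\to\infty$, the standard tuning $\gamma=1/L$, $p=1/\sqrt\kappa$ has true speed $5/(3\kappa)$, against the known $1/\kappa$. In the continuous limit, the best speed per proximal call is $\sqrt{8/(3\kappa)}$, against the known $1/\sqrt{2\kappa}$. The proof uses a Lyapunov function from which a Bregman divergence is subtracted. We show that a quadratic Lyapunov function cannot give the exact rate, and that the factor $1+p/4$ cannot be replaced by $1$.

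## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x)+\psi(x),$$

in which $f$ is $L$-smooth and $\mu$-strongly convex with $\kappa=L/\mu>1$, and $\psi$ is proper, closed and convex. Proximal gradient descent uses one gradient and one proximal call per step. Its exact worst-case rate is known (Taylor et al., 2018a), and so is an optimal method that uses both oracles at every step (Upadhyaya et al., 2026). In federated learning, however, a proximal call is a round of communication and costs far more than a gradient.

ProxSkip (Mishchenko et al., 2022) makes the proximal call only with probability $p$, and needs $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ such calls. Later work added variance reduction (Malinovsky et al., 2022), gradient skipping (Maranjyan et al., 2022) and linear speedup (Guo et al., 2023). Matching upper and lower bounds were recently proved for the related method SCAFFOLD under Hessian similarity (Tovmasyan et al., 2026).

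For ProxSkip itself, the original contraction factor is $1-\min(\gamma\mu,p^2)$. The two best refinements we know of are incomparable. Condat and Richtárik (2023) sharpen the first term and allow all $\gamma<2/L$. Hu and Huang (2023) improve the second term for $\gamma\le1/L$, and obtain a rate that survives when $\gamma$ and $p$ tend to zero together. These upper bounds leave open how fast ProxSkip really is.

Our contributions are the following.

- We prove a new rate and a lower bound that agree within a factor $1+p/4$ for all parameters, and coincide in an explicit region (Section 3). The rate strictly improves the main theorem of Hu and Huang on its whole range.
- We find the asymptotically best step size for a given small $p$. We also prove that the tuning suggested by the bound of Condat and Richtárik is asymptotically the best joint choice of $\gamma$ and $p$ (Section 3.1).
- We determine the exact rate of the continuous limit for every horizon (Section 4).
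- We show why a non-quadratic Lyapunov function is needed (Section 5).
- We determine the exact rate for quadratic $f$ and arbitrary $\psi$, show that a non-quadratic $f$ can be strictly slower, and treat stochastic gradients (Section 6).

The algorithm is unchanged, and its tuned complexity remains of order $\sqrt\kappa\log(1/\varepsilon)$. The lower bound shows that no further analysis can improve our speed by more than the factor $1+p/4$.

## 2. Preliminary

**Algorithm 1 (ProxSkip).** Choose $\gamma>0$, $p\in(0,1]$ and $x_0,h_0\in\mathbb R^d$, and put $\tau=\gamma/p$. For $t=0,1,\dots$:

1. Set $\hat x_{t+1}=x_t-\gamma(\nabla f(x_t)-h_t)$.
2. With probability $p$, independently of the past, set $x_{t+1}=\operatorname{prox}_{\tau\psi}(\hat x_{t+1}-\tau h_t)$. Otherwise set $x_{t+1}=\hat x_{t+1}$.
3. Set $h_{t+1}=h_t+(x_{t+1}-\hat x_{t+1})/\tau$.

Let $x_\star$ be the minimizer and $h_\star=\nabla f(x_\star)$. We assume $0<\gamma<2/L$ throughout and write

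$$\theta=1-p,\qquad c=\max(|1-\gamma\mu|,|1-\gamma L|),$$

$$u_t=x_t-x_\star,\qquad \hat u_t=\hat x_t-x_\star,\qquad v_t=\tau(h_t-h_\star),\qquad \Psi_t^{\rm old}=\|u_t\|^2+\|v_t\|^2 .$$

We study the *worst-case speed*

$$\zeta^\star=1-\sup\ \limsup_{T\to\infty}\big(\mathbb E[\Psi^{\rm old}_T]\big)^{1/T}.$$

The supremum is over $d,f,\psi,x_0,h_0$, with $\mu,L,\gamma,p$ fixed. Any guarantee $\mathbb E[\Psi_T^{\rm old}]=\mathcal O((1-\zeta)^T)$ must have $\zeta\le\zeta^\star$. The two known guarantees are as follows.

**Theorem 2.1** (Condat & Richtárik, 2023, Theorem 3, specialized to ProxSkip). *We have $\mathbb E[\Psi_T^{\rm old}]\le(1-\zeta^{\rm CR})^T\Psi_0^{\rm old}$ with $\zeta^{\rm CR}=\min(1-c^2,p^2)$.*

**Theorem 2.2** (Hu & Huang, 2023, Theorem 3.1). *Let $\gamma\le1/L$. If $\gamma\mu(2-\gamma L)\le p^2$, put $\Delta=0$ and $\zeta^{\rm HH}=\gamma\mu(2-\gamma L)$. Otherwise put $\zeta^{\rm HH}=p^2+p\theta\Delta$, where $\Delta$ is the root in $(0,1)$ of*

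$$\Delta^3-2(\mu\tau+1)\Delta^2+(L\mu\tau^2+2\mu\tau+2)\Delta=\frac{\gamma\mu(2-\gamma L)-p^2}{p\theta}.\tag{1}$$

*Then $\Psi^{\rm old}_t-2\Delta\langle u_t,v_t\rangle$ contracts in expectation by the factor $1-\zeta^{\rm HH}$ at each step.*

We say that the proximal operator is the *bottleneck* when $c^2<1-p^2$. This forces $p<1$.

## 3. New Analysis

Both our upper and lower bounds come from the polynomial

$$P(\rho,y)=p^2\theta(\rho-y^2)(\rho+\theta y)-(1-p^2-\rho)(\rho-\theta y)(\rho-\theta y^2),\tag{2}$$

which is cubic in each variable. For $\lambda\in(0,2)$ define

$$\zeta_p(\lambda)=\begin{cases}\lambda(2-\lambda)&\text{if }\lambda(2-\lambda)\le p^2,\\[2pt] \text{the unique }\zeta\in(p^2,p]\text{ with }P(1-\zeta,1-\lambda)=0&\text{otherwise.}\end{cases}\tag{3}$$

Lemma A.1 shows that this is well defined.

We now construct the Lyapunov function. Given a target speed $\zeta\in(p^2,p)$, let $\rho=1-\zeta$ and let $q$ be the largest real root of $P(\rho,\cdot)$. Put

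$$A=\frac{p\rho}{\rho-\theta q^2},\qquad B=\frac{\rho(1-A)}{\rho-\theta q},\tag{4}$$

$$a(\zeta)=1-q,\qquad b(\zeta)=\frac{p^2}{\zeta}\Big(A(1+q)-B\,\frac{\rho-\theta}{\theta}\Big).\tag{5}$$

With the shifted Bregman divergence

$$\varphi(u)=\gamma\big(f(x_\star+u)-f(x_\star)-\langle h_\star,u\rangle\big)-\frac{a(\zeta)}2\|u\|^2,$$

we set

$$\Psi_t^{\rm new}=\frac{Aq^2}{\rho}\|u_t\|^2+\|v_t\|^2-\frac{2pBq}{\rho}\langle u_t,v_t\rangle-\frac{2B}{\theta}\varphi(u_t).\tag{6}$$

This function certifies the speed $\zeta$ whenever $[\gamma\mu,\gamma L]\subseteq[a(\zeta),b(\zeta)]$.

**Theorem 3.1.** *Let $0<\mu<L$, $0<\gamma<2/L$ and $0<p\le1$. If $c^2\ge1-p^2$, put $\zeta^{\rm new}=1-c^2$ and $\Psi^{\rm new}=\Psi^{\rm old}$. Otherwise there is a largest $\zeta\in(p^2,p)$ with $a(\zeta)\le\gamma\mu$ and $\gamma L\le b(\zeta)$. Call it $\zeta^{\rm new}$ and use it in (6). Then the following hold.*

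*(i) $\Psi^{\rm new}$ lies between two positive multiples of $\Psi^{\rm old}$, with constants depending only on $\gamma\mu,\gamma L,p$, and*

$$\mathbb E[\Psi_T^{\rm new}]\le(1-\zeta^{\rm new})^T\,\Psi_0^{\rm new}.$$

*(ii) The worst-case speed satisfies*

$$\min\Big\{\zeta_p(\gamma\mu),\ \frac{\zeta_p(\gamma L)}{1+p/4}\Big\}\ \le\ \zeta^{\rm new}\ \le\ \zeta^\star\ \le\ \min\{\zeta_p(\gamma\mu),\ \zeta_p(\gamma L)\}.\tag{7}$$

*(iii) We have $\zeta^{\rm new}>\zeta^{\rm HH}$ whenever $\gamma\le1/L$. We have $\zeta^{\rm new}>\zeta^{\rm CR}$ if the proximal operator is the bottleneck, and $\zeta^{\rm new}=\zeta^{\rm CR}=\zeta^\star$ if it is not.*

In particular, $\zeta^\star\le(1+p/4)\zeta^{\rm new}$ always holds, and

$$\zeta^\star=\zeta^{\rm new}=\zeta_p(\gamma\mu)\qquad\text{whenever}\qquad(1+p/4)\,\zeta_p(\gamma\mu)\le\zeta_p(\gamma L).\tag{8}$$

**Remark 3.2.** The constants are explicit. In the bottleneck regime, the proof gives

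$$\mathbb E\|x_T-x_\star\|^2\le\frac{3}{2(b-p)^2}\Big(p+\frac1{B(b-a)}\Big)(1-\zeta^{\rm new})^T\Psi_0^{\rm old}.$$

### 3.1. Parameter Selection

Since (7) is two-sided, it lets us tune the true worst-case speed. The ratio $\zeta^\star/p$ measures the speed per proximal call.

**Corollary 3.3.**

*(i) Suppose that $\gamma\mu/p\to0$, $\gamma L/p\to\infty$, and $\gamma L$ stays bounded away from $2$. Then*

$$\zeta^\star\sim\zeta^{\rm new}\sim\min\Big\{2\gamma\mu,\ \frac{4\gamma\mu+p^2}{3},\ \frac{2p^2}{\gamma L}\Big\}.$$

*(ii) Suppose that $\kappa\to\infty$ and $p\sqrt\kappa\to k\in[0,2)$. Then*

$$\sup_\gamma\zeta^\star\sim\frac{\sqrt{k^2+96}+k}{6}\,\frac p{\sqrt\kappa},\qquad\text{attained asymptotically at}\qquad\gamma=\frac{\sqrt{k^2+96}-k}{8}\,\frac p{\sqrt{\mu L}}.$$

*(iii) For every $\kappa>1$,*

$$\frac{2\sqrt\kappa}{\kappa+1}\le\sup_{\gamma,p}\frac{\zeta^\star}{p}\le\frac2{\sqrt\kappa}+\frac1\kappa .$$

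Hu and Huang inferred from their bound and from experiments that large steps are harmful when $p$ is small. The third term in (i) proves this. In (iii), the left inequality follows from Theorem 2.1, and the right inequality is new.

| Setting, as $\kappa\to\infty$ | Condat & Richtárik | Hu & Huang | True value |
|---|---|---|---|
| Speed at $\gamma=1/L$, $p=1/\sqrt\kappa$ | $1/\kappa$ | $1/\kappa$ | $5/(3\kappa)$ |
| Best speed per proximal call, continuous limit | $0$ | $1/\sqrt{2\kappa}$ | $\sqrt{8/(3\kappa)}$ |

In the first row, condition (8) holds for all large $\kappa$, so $\zeta^{\rm new}$ is exact there.

## 4. Continuous Limit

ODEProx (Hu & Huang, 2023) is the limit of ProxSkip as $\gamma,p\to0$ with $\tau$ fixed. It follows the flow $\dot x=h-\nabla f(x)$ with $h$ constant. At the times of a Poisson process of intensity $1/\tau$, it jumps to

$$x^+=\operatorname{prox}_{\tau\psi}(x-\tau h),\qquad h^+=h+(x^+-x)/\tau .$$

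In this limit the gap in (7) closes. For $s>0$, let $r(s)$ be the unique root $r\in(0,1]$ of

$$G(r,s):=2(2s-r)-r(1-r+s)(1-r+2s)=0.\tag{9}$$

**Theorem 4.1.** *Let $\tau>0$ and $r=\min\{r(\tau\mu),r(\tau L)\}$. ODEProx satisfies*

$$\mathbb E[\Psi_T^{\rm old}]\le K e^{-rT/\tau}\,\Psi_0^{\rm old},$$

*where $K$ depends only on $r$. On a one-dimensional quadratic instance, no such bound holds with a larger exponent. As $\kappa\to\infty$, the best horizon is $\tau\sim\sqrt{3/(2\mu L)}$, and it gives $r\sim\sqrt{8/(3\kappa)}$.*

For comparison, the limit of (1) gives the exponent $\Delta\sim2\mu\tau/(2+L\mu\tau^2)$ as $\kappa\to\infty$. Its maximum over $\tau$ is $1/\sqrt{2\kappa}$. The true optimum is larger by the factor $4/\sqrt3\approx2.31$.

## 5. Main Idea of Proof

### 5.1. Intuition

Take $d=1$ and $f(x)=\lambda x^2/(2\gamma)$, and let $\psi$ be the indicator of $\{0\}$. Each proximal call resets $u$ to zero. It also multiplies $v$ by a number that depends only on the time since the previous call. The second moment of $v$ is therefore governed by a renewal equation, whose characteristic polynomial is $P$. Quadratics paired with this $\psi$ or with $\psi=0$ are also the tight examples for Douglas–Rachford splitting in Giselsson and Boyd (2017).

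For $\lambda=a(\zeta)$, the first three terms of (6) contract with equality on this instance. However, no quadratic form keeps this speed when the curvature varies.

**Proposition 5.1.** *Suppose $\gamma\mu<p$ and $\gamma\mu(2-\gamma\mu)>p^2$. No positive definite quadratic form in $(u,v)$ contracts in expectation by the factor $1-\zeta_p(\gamma\mu)$, from every state, on both of the instances $\lambda=\gamma\mu$ and $\lambda=\gamma L$.*

The obstruction is a term $2B\langle\nabla\varphi(u_t),\hat u_{t+1}\rangle$, which can be positive. By convexity,

$$\langle\nabla\varphi(u_t),\hat u_{t+1}-u_t\rangle\le\varphi(\hat u_{t+1})-\varphi(u_t).$$

So the harmful part of this term telescopes once a multiple of $\varphi$ is subtracted from the Lyapunov function.

Function values are a standard ingredient of Lyapunov functions in control-based analysis (Lessard et al., 2016; Taylor et al., 2018b; Upadhyaya et al., 2023), and Hu et al. (2017) analyze randomized methods as jump systems. The inner product term in (6) is due to Hu and Huang. Our additions are the negative Bregman term, the coefficients dictated by the hard instance, and the proof of sharpness.

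### 5.2. Property of Proximal Operator

We use only the following facts about $\psi$.

**Lemma 5.2** (Hu & Huang, 2023, Lemmas 5.2 and 5.3). *At every step, $u_{t+1}-v_{t+1}=\hat u_{t+1}-v_t$. After a proximal call, $\langle u_{t+1},v_{t+1}\rangle\le0$.*

The lemma gives no control of $f$ after a proximal call. We need none, because $\varphi\ge0$ enters (6) with a negative sign and can be dropped there.

## 6. Extensions

### 6.1. Quadratic and Non-Quadratic Objectives

**Theorem 6.1.** *For all $0<\gamma<2/L$ and $0<p\le1$, the worst-case speed over quadratic $f$ and arbitrary $\psi$ equals $\min\{\zeta_p(\gamma\mu),\zeta_p(\gamma L)\}$.*

This formula does not extend to all $f$, so some loss on the left side of (7) is necessary.

**Proposition 6.2.** *For $p=\gamma\mu=1/2$ and $\gamma L=1$, we have $\zeta^\star<3/8=\min\{\zeta_p(\gamma\mu),\zeta_p(\gamma L)\}$.*

### 6.2. SProxSkip

SProxSkip (Mishchenko et al., 2022) uses an estimator $g_t$ in place of $\nabla f(x_t)$. The coin at step $t$ is independent of $g_t$ and of the past.

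**Theorem 6.3.** *Suppose that, given the past, $g_t$ has mean $\nabla f(x_t)$ and variance at most $\sigma^2$. If the proximal operator is the bottleneck, then*

$$\mathbb E[\Psi_T^{\rm new}]\le(1-\zeta^{\rm new})^T\Psi_0^{\rm new}+\gamma^2\sigma^2/\zeta^{\rm new}.$$

### 6.3. Federated Learning

The right inequality in (7) persists for consensus problems. Take two clients with losses $\lambda(x\pm1)^2/(2\gamma)$, let $f$ be their separable sum, and let $\psi$ enforce consensus. Start from $x_0=(1,1)$ and $h_0=0$. The iteration decouples along $(1,1)$ and $(1,-1)$ into the two hard instances of Appendix A.2.

## 7. Conclusion

One cubic, evaluated at the two extreme curvatures, describes the worst-case speed of ProxSkip. The description is exact under (8), for quadratic $f$, and in the continuous limit. It is always correct within the factor $1+p/4$. The exact value of $\zeta^\star$ remains open in the bottleneck regime when $p>0$ is fixed and the largest curvature limits the speed. Proposition 6.2 shows that the answer there must involve non-quadratic functions.

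## A. ProxSkip

### A.1. Useful Lemmas

*Proof of Lemma 5.2.* The identity restates line 3 of Algorithm 1. After a proximal call, lines 2 and 3 give $-h_{t+1}\in\partial\psi(x_{t+1})$. Since $-h_\star\in\partial\psi(x_\star)$, monotonicity of $\partial\psi$ gives the inequality. ∎

In the rest of this subsection, $p<1$. Expanding (2) gives, with $\zeta=1-\rho$,

$$\begin{aligned}P(\theta,y)&=-p\theta^2(1+y)(y-\theta)^2,\\ P(\rho,\theta)&=(\rho-\theta)(\rho-\theta^2)^2,\\ P(\rho,\rho)&=p\rho^2(p-\zeta)(\theta\zeta+p^2).\end{aligned}\tag{10}$$

For $|y|<1$ and $\rho>\theta$, define

$$m_n=1-p\sum_{j=0}^{n-1}y^j,\qquad C(\rho,y)=\sum_{n\ge1}p\,\theta^{n-1}\rho^{-n}m_n^2 .$$

**Lemma A.1.** *Let $A,B$ be given by (4) with $y$ in place of $q$. Then*

$$(\rho-\theta)\big(1-C(\rho,y)\big)=p^2(A+2B)-(1-\rho)=\frac{P(\rho,y)}{(\rho-\theta y)(\rho-\theta y^2)}.\tag{11}$$

*The function $\zeta_p$ is well defined, and $\zeta_p(\lambda)\le p$ with equality only at $\lambda=p$. For $\zeta\in(p^2,p)$, the numbers $\zeta_p(1-y)-\zeta$, $P(1-\zeta,y)$ and $1-C(1-\zeta,y)$ have the same sign.*

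*Proof.* Put $\beta=\theta/\rho$. Summing geometric series gives

$$\sum_{n\ge0}p\beta^ny^{2n}=A,\qquad\sum_{n\ge0}(\beta y)^nm_{n+1}=\frac{1-A}{1-\beta y}=B.$$

We have $m_{n+1}^2-m_n^2=-2py^nm_{n+1}-p^2y^{2n}$. Summation by parts then gives

$$(\rho-\theta)C=p\Big(1+\sum_{n\ge0}\beta^n(m_{n+1}^2-m_n^2)\Big)=p-p^2(A+2B).$$

This is the first equality in (11). The second follows from

$$1-A=\frac{\theta(\rho-y^2)}{\rho-\theta y^2},\qquad A+2B-1=(1-A)\frac{\rho+\theta y}{\rho-\theta y}.\tag{12}$$

Suppose $y^2<1-p^2$, so that $P(1-p^2,y)>0$. The function $C(\cdot,y)$ is strictly decreasing, because $m_1=\theta\neq0$. If $y\ne\theta$, then $P(\theta,y)<0$ by (10). Hence $P(\cdot,y)$ has exactly one root in $[\theta,1-p^2)$, this root exceeds $\theta$, and the sign changes there from negative to positive. If $y=\theta$, then (10) shows that the only root in this interval is $\theta$, and that $P$ is positive beyond it.

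Suppose instead that $y^2\ge1-p^2$. For $\zeta\in(p^2,p)$ we have $\zeta_p(1-y)\le p^2<\zeta$, and both terms of $P(1-\zeta,y)$ are negative. ∎

**Lemma A.2.** *Let $\zeta\in(p^2,p)$, $\rho=1-\zeta$ and $\Delta=(\zeta-p^2)/(p\theta)\in(0,1)$.*

*(a) The cubic $P(\rho,\cdot)$ has one root in each of $(-\infty,-\sqrt\rho)$, $(-\sqrt\rho,\theta)$ and $(\rho,\sqrt\rho)$. Moreover $0<A<1$, $B>0$, $p^2(A+2B)=\zeta$ and $\zeta_p(a)=\zeta$.*

*(b) Let $N(y)=p\theta(\rho-y^2)-\Delta(\rho-\theta y)^2$. If $N(y)>0$, then $a<1-y<b$.*

*(c) We have $0<a<p<b<2-4Bp^2/\zeta$.*

*(d) The functions $a$ and $b$ are continuous. As $\zeta\downarrow p^2$, they tend to $1-\sqrt{1-p^2}$ and $1+\sqrt{1-p^2}$. As $\zeta\uparrow p$, both tend to $p$.*

*Proof.* (a) The leading coefficient is $-\zeta\theta^2<0$. The cubic is negative at $\pm\sqrt\rho$ by (2), and positive at $\theta$ and $\rho$ by (10). This locates the roots, so $\rho<q<\sqrt\rho$. The other claims follow from (4), (12) and Lemma A.1.

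(b) If $N(y)>0$, then $y^2<\rho$ and $\rho\pm\theta y>0$. Therefore

$$\frac{P(\rho,y)}{p\theta}>\frac\Delta\theta(\rho-\theta y)\big[(\rho-\theta y)(\rho+\theta y)-\theta(\rho-\theta y^2)\big]=\frac\Delta\theta(\rho-\theta y)\rho(\rho-\theta)>0 .$$

It follows that $y<q$, that is, $a<1-y$.

The quadratic $N$ is symmetric about $y_0=p\Delta\rho/\zeta$, so the same argument gives $2y_0-y<q$. By (4) and (a), $B(\rho+\theta q)=\rho(A+2B-1)=\rho\theta\Delta/p$. Using (5) and (a),

$$1-b+q=\frac{p^2B}{\theta\zeta}(\rho+\theta+2\theta q)<\frac{2p^2B}{\theta\zeta}(\rho+\theta q)=2y_0 .$$

Hence $y>2y_0-q>1-b$.

(c) We have $N(\theta)=p^2\theta^2(2-\Delta)(1-\Delta)^2>0$, so $a<p<b$ by (b). Also $a>0$ because $q<1$. Finally,

$$2-b=\frac{p^2}\zeta\Big(A(1-q)+4B+B\frac{\rho-\theta}\theta\Big)>\frac{4Bp^2}{\zeta}.$$

(d) The root $q$ is simple, hence continuous in $\zeta$. At either endpoint, every limit point of $q$ is a root of the limiting cubic and lies in $[\rho,\sqrt\rho]$.

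As $\zeta\downarrow p^2$, this forces $q\to\sqrt{1-p^2}$, and so $A\to1$ and $B\to0$. As $\zeta\uparrow p$, it forces $q\to\theta$ by (10), and so $A\to1/(1+\theta)$ while $B$ stays bounded. Substituting in (5) gives the limits. ∎

### A.2. Hard Instances

**Lemma A.3.** *For every $\lambda\in[\gamma\mu,\gamma L]$ there is a one-dimensional instance with $f(x)=\lambda x^2/(2\gamma)$ and $\limsup_T(\mathbb E[\Psi_T^{\rm old}])^{1/T}\ge1-\zeta_p(\lambda)$.*

*Proof.* Let $y=1-\lambda$. If $\lambda(2-\lambda)\le p^2$, take $\psi=0$, $x_0=1$ and $h_0=0$. Then $x_t=y^t$, and $y^2=1-\zeta_p(\lambda)$.

Otherwise let $\psi$ be the indicator of $\{0\}$, and start at $(u_0,v_0)=(0,1)$. The event that no proximal call occurs gives $\mathbb E[v_T^2]\ge\theta^T$. This settles the case $\lambda=p$.

For $\lambda\ne p$, put $\rho=1-\zeta_p(\lambda)>\theta$, so that $C(\rho,y)=1$. From the state $(0,v)$, a run of $n$ gradient steps gives $\hat u=(1-m_n)v$. A proximal call then gives the state $(0,m_nv)$.

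Let $T_j$ be the index of the iterate produced by the $j$-th proximal call. The gaps $T_j-T_{j-1}$ are independent, and each equals $n$ with probability $p\theta^{n-1}$. Thus

$$\sum_{t\ge0}\rho^{-t}\,\mathbb E[v_t^2]\ge\sum_{j\ge1}\mathbb E\big[\rho^{-T_j}v_{T_j}^2\big]=\sum_{j\ge1}C(\rho,y)^j=\infty.\tag{13}$$

The root test finishes the proof. ∎

### A.3. New Analysis

*Proof of Theorem 3.1.* Lemma A.3 gives the right inequality in (7).

If $c^2\ge1-p^2$, then $\min\{\zeta_p(\gamma\mu),\zeta_p(\gamma L)\}=1-c^2$. In this case (i), (ii) and the comparison with $\zeta^{\rm CR}$ follow from Theorem 2.1.

In Steps 1–5 we assume $c^2<1-p^2$. By Lemma A.2(d), the constraints $a(\zeta)\le\gamma\mu$ and $\gamma L\le b(\zeta)$ hold for $\zeta$ near $p^2$. They cannot both hold for $\zeta$ near $p$, because $\mu<L$. By continuity, the largest feasible value $\zeta=\zeta^{\rm new}$ exists, and

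$$a(\zeta)=\gamma\mu\quad\text{or}\quad b(\zeta)=\gamma L.\tag{14}$$

In particular $\zeta^{\rm new}>p^2=\zeta^{\rm CR}$.

Put $\delta=b-a$. The function $\varphi$ is convex and $\delta$-smooth, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Write $\Psi_t^{\rm new}=V(u_t,v_t)$, where

$$V(u,v)=Q(u,v)-\frac{2B}\theta\varphi(u),\qquad Q(u,v)=\alpha\|u\|^2-2\omega\langle u,v\rangle+\|v\|^2,$$

with $\alpha=Aq^2/\rho$ and $\omega=pBq/\rho$. By (4),

$$\theta\alpha+p=A,\qquad\theta\omega+p=p(A+B).\tag{15}$$

Hence $0<\alpha<1$. Also $2\theta\omega=\zeta/p+p(A-2)<\zeta/p-p$, which gives

$$\omega>0,\qquad1-2\omega>\frac{\rho-\theta}{p\theta}>0.\tag{16}$$

**Step 1 (the proximal call).** Fix a state $(u,v)$ and let $\hat u$ be the result of the gradient step. Let $(u^+,v^+)$ be the state after a proximal call. Lemma 5.2, together with $\varphi\ge0$ and $\alpha,\omega<1$, gives

$$V(u^+,v^+)\le\|u^+-v^+\|^2=\|\hat u-v\|^2 .$$

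So the expected next value of $V$ is at most

$$\theta V(\hat u,v)+p\|\hat u-v\|^2=W(\hat u,v)-2B\varphi(\hat u),\tag{17}$$

where, by (15),

$$W(u,v)=A\|u\|^2-2p(A+B)\langle u,v\rangle+\|v\|^2 .$$

**Step 2 (the gradient step).** With $e=\nabla\varphi(u)$, we have $\hat u=qu+pv-e$. Since $p^2(A+2B)=\zeta$,

$$W(qu+pv,v)=Aq^2\|u\|^2-2pBq\langle u,v\rangle+\rho\|v\|^2=\rho\,Q(u,v).\tag{18}$$

Substituting $pv=\hat u-qu+e$ gives

$$\begin{aligned}\rho\,Q(u,v)-W(\hat u,v)&=2A\langle e,\hat u\rangle+A\|e\|^2-2(A+B)\langle e,pv\rangle\\&=-2B\langle e,\hat u\rangle+2q(A+B)\langle e,u\rangle-(A+2B)\|e\|^2.\end{aligned}\tag{19}$$

**Step 3 (convexity and smoothness).** The following quantities are nonnegative (Nesterov, 2004, Theorem 2.1.5):

$$\begin{aligned}I_1&=\varphi(\hat u)-\varphi(u)-\langle e,\hat u-u\rangle,\\ I_2&=\langle e,u\rangle-\varphi(u)-\|e\|^2/(2\delta),\\ I_3&=\langle e,u\rangle-\|e\|^2/\delta .\end{aligned}$$

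Define the multipliers

$$k_2=\frac{2B(\rho-\theta)}\theta,\qquad k_3=2q(A+B)-\frac{2B\rho}\theta=\frac{2\rho\,\big(q(q+p)-\rho\big)}{\rho-\theta q^2}.$$

Both are positive, because $q>\rho>\theta$ and hence $q+p>1$. By (5),

$$\delta(A+2B)=2q(A+B)-B\frac{\rho+\theta}{\theta}=\frac{k_2}2+k_3 .$$

Comparing coefficients with (17) and (19) now gives the identity

$$\rho V(u,v)-\theta V(\hat u,v)-p\|\hat u-v\|^2=2B\,I_1+k_2I_2+k_3I_3.\tag{20}$$

The right side is nonnegative. With Step 1, this proves $\mathbb E[\Psi_{t+1}^{\rm new}\mid x_t,h_t]\le\rho\,\Psi_t^{\rm new}$.

**Step 4 (equivalence with $\Psi^{\rm old}$).** By (16), $V\le Q\le\frac32(\|u\|^2+\|v\|^2)$.

For the lower bound, $\varphi(u)\le\delta\|u\|^2/2$ gives $V\ge V_b$, where

$$V_b(u,v)=Q(u,v)-\frac{B\delta}\theta\|u\|^2 .$$

Apply (20) to the function $\varphi=\delta\|\cdot\|^2/2$, for which $I_2=I_3=0$. With $u'=(1-b)u+pv$, this gives

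$$\rho V_b(u,v)=\theta V_b(u',v)+p\|u'-v\|^2+B\delta\|u'-u\|^2.\tag{21}$$

The orbit of the map $u\mapsto u'$ is bounded, since $|1-b|<1$. As $\theta<\rho$, iterating (21) shows that $V_b\ge0$. Therefore

$$\rho V_b(u,v)\ge p\|u'-v\|^2+B\delta\|u'-u\|^2 .$$

We have $p(u'-v)+\theta(u'-u)=(p-b)u$ and $b>p$. So the right side vanishes only at $u=v=0$, and $V_b$ is positive definite. This proves (i), and with it $\zeta^{\rm new}\le\zeta^\star$.

The Cauchy–Schwarz inequality also gives $(b-p)^2\|u\|^2\le\big(p+1/(B\delta)\big)V(u,v)$, which proves Remark 3.2.

**Step 5 (sharpness).** We know that $\zeta_p(a)=\zeta$. By (14), the left inequality in (7) follows once we prove

$$\zeta_p(b)\le(1+p/4)\,\zeta.\tag{22}$$

Let $\rho'=\rho-p\zeta/4$. If $\rho'\le\theta$, then (22) follows from $\zeta_p\le p$. Assume $\rho'>\theta$.

Put $y=1-b$ and consider the scalar orbit $z_n=p\sum_{j<n}y^j=1-m_n$. It lies in $[0,p/b]$ if $y\ge0$, and in $[0,p]$ if $y<0$. In both cases $z_n\in[0,1]$. The coefficient of $u^2$ in $V_b$ is nonnegative, so $V_b(z_n,1)\ge1-2\omega$. By (16),

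$$\Sigma:=\sum_{n\ge0}\Big(\frac\theta{\rho'}\Big)^nV_b(z_n,1)\ge\frac{\rho-\theta}{p\theta}\cdot\frac{\rho'}{\rho'-\theta}\ge\frac{\rho'}{p\theta}.$$

Evaluate (21) at $(z_n,1)$, multiply by $\theta^n/\rho'^{\,n+1}$, and sum over $n\ge0$. Since $V_b(0,1)=1$ and $z_{n+1}-z_n=py^n$, we obtain

$$\frac\rho{\rho'}\Sigma=\Sigma-1+C(\rho',y)+\frac{B\delta p^2}{\rho'-\theta y^2}.$$

By Lemma A.2(c) and $b>\delta$,

$$\rho'-\theta y^2\ge\theta\, b(2-b)\ge4\theta\delta Bp^2/\zeta .$$

Combining the last three displays gives

$$C(\rho',y)-1\ge\frac{p\zeta}4\cdot\frac1{p\theta}-\frac\zeta{4\theta}=0 .$$

Lemma A.1 now gives $\zeta_p(b)\le1-\rho'$, which is (22). This proves (ii).

**Step 6 (comparison with Theorem 2.2).** Let $\gamma\le1/L$, in either regime. Suppose first that $\gamma\mu(2-\gamma L)\le p^2$. Then $\zeta^{\rm new}$ either equals $\gamma\mu(2-\gamma\mu)$ or exceeds $p^2$. In both cases $\zeta^{\rm new}>\zeta^{\rm HH}$.

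Otherwise apply Lemma A.2 with $\zeta=\zeta^{\rm HH}$. The number $\Delta$ of that lemma is then the root of (1). Put

$$c_2=p+\theta\Delta,\qquad c_1=1-\theta\Delta(1-\Delta),\qquad c_0=c_2+\theta\Delta(1-\Delta)^2,$$

and $H(s)=c_2s^2-2c_1s+c_0$. Expanding shows that $N(1-ps)=-p^2\theta H(s)$. Equation (1), multiplied by $\theta$, reads

$$c_2L\mu\tau^2-2c_1\mu\tau+c_0=0.$$

Hence

$$H(\mu\tau)=c_2\mu\tau^2(\mu-L)<0,\qquad H(L\tau)=c_0(1-\kappa)<0 .$$

So $N$ is positive at $1-\gamma\mu$ and at $1-\gamma L$. This implies $c^2<1-p^2$, and Lemma A.2(b) gives

$$a(\zeta^{\rm HH})<\gamma\mu<\gamma L<b(\zeta^{\rm HH}).$$

By continuity, a slightly larger $\zeta$ is feasible. This completes the proof of (iii). ∎

*Proof of Proposition 5.1.* Let $\zeta=\zeta_p(\gamma\mu)\in(p^2,p)$. Since $1-\gamma\mu>\theta$, Lemma A.2(a) gives $q=1-\gamma\mu$. Define $Q$ and $W$ for this $\zeta$ as above.

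Suppose $\tilde Q$ is a form with the stated contraction, scaled so that $\tilde Q(0,1)=1$. For both values of $\lambda$, with $\hat u=(1-\lambda)u+pv$, the contraction says that

$$R_\lambda(u,v):=\rho\tilde Q(u,v)-\theta\tilde Q(\hat u,v)-p(\hat u-v)^2\ge0 .$$

Along the orbit $z_n=p\sum_{j<n}q^j$, telescoping gives

$$\sum_{n\ge0}(\theta/\rho)^nR_{\gamma\mu}(z_n,1)=\rho\big(1-C(\rho,q)\big)=0.$$

The points $z_n$ are distinct, so $R_{\gamma\mu}\equiv0$. By (18), the difference $D=\tilde Q-Q$ satisfies $\rho D(u,v)=\theta D(qu+pv,v)$. Iterating gives $D=0$.

Consequently, with $e=\gamma(L-\mu)u$,

$$R_{\gamma L}(u,1)=W(qu+p,1)-W(qu+p-e,1)=2e(Aqu-pB)-Ae^2 .$$

This is negative for small $u>0$, a contradiction. ∎

### A.4. Parameter Selection

*Proof of Corollary 3.3.* We first note that

$$\zeta^{\rm new}\le2\gamma\mu,\qquad\zeta^{\rm new}\le\frac{2p^2}{\gamma L}.\tag{23}$$

In the bottleneck regime these follow from $\zeta<1-q^2<2a$ and $b<2p^2/\zeta$. In the other regime they follow from $1-c^2\le\min\{\gamma\mu(2-\gamma\mu),p^2\}$.

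(i) The hypotheses force $p\to0$. Write $\Lambda=\lambda(2-\lambda)$. When $\Lambda>p^2$, the equation for $\zeta=\zeta_p(\lambda)$ is

$$p^2\theta(\Lambda-\zeta)\big(1-\zeta+\theta(1-\lambda)\big)=(\zeta-p^2)(p-\zeta+\theta\lambda)(p-\zeta+\theta\Lambda),$$

and in particular $\zeta<\Lambda$.

Let $\lambda/p\to0$. If $\Lambda\le p^2$, then $\zeta=\Lambda$. Otherwise $\zeta=o(p)$, and the equation gives $2(\Lambda-\zeta)\sim\zeta-p^2$. Together these give

$$\zeta_p(\lambda)\sim\min\{2\lambda,(4\lambda+p^2)/3\}.\tag{24}$$

Let $\lambda/p\to\infty$ with $2-\lambda$ bounded below. Since $\zeta\le p$, the equation gives $\zeta-p^2\sim p^2(2-\lambda)/\lambda$. Hence $\zeta_p(\lambda)\sim2p^2/\lambda$. Now apply (7).

(ii) Write $\gamma=sp/\sqrt{\mu L}$. Let $s_\star=(\sqrt{k^2+96}-k)/8$, which solves $(4s+k)/3=2/s$. Since $k<2$, we have $s_\star>1$.

At $s=s_\star$ we have $\gamma L\to ks_\star=6-4s_\star^2<2$. So (i) applies and gives $\sqrt\kappa\,\zeta^\star/p\to2/s_\star$.

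For $s\ge s_\star$, (7) and (23) give $\sqrt\kappa\,\zeta^\star/p\le(1+p/4)\,2/s_\star$. For $s\le s_\star$, (7) and (24) give $\sqrt\kappa\,\zeta^\star/p\le(4s_\star+k)/3+o(1)$, uniformly in $s$. Finally, $2/s_\star=(\sqrt{k^2+96}+k)/6$.

(iii) For the left inequality, use Theorem 2.1 with $\gamma=2/(L+\mu)$ and $p=2\sqrt\kappa/(\kappa+1)$.

For the right inequality, suppose first that $c^2\ge1-p^2$. Since $c\ge(\kappa-1)/(\kappa+1)$, we have $\zeta^\star/p\le\sqrt{1-c^2}\le2\sqrt\kappa/(\kappa+1)$.

In the bottleneck regime, multiplying the two bounds in (23) gives $p<\zeta^{\rm new}/p\le2/\sqrt\kappa$. Therefore $\zeta^\star/p\le(1+p/4)\,2/\sqrt\kappa\le2/\sqrt\kappa+1/\kappa$. ∎

### A.5. Continuous Limit

*Proof of Theorem 4.1.* Measure time in units of $\tau$, and write $\bar r=1-r$. Jumps then have intensity one and satisfy Lemma 5.2. Between jumps, $\dot u=v-\tau(\nabla f(x)-h_\star)$.

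**Step 1 (the hard instance).** Take $f(x)=sx^2/(2\tau)$, let $\psi$ be the indicator of $\{0\}$, and start at $(0,1)$. A jump after a waiting time $t$ multiplies $v$ by $m(t)=1-(1-e^{-st})/s$.

For $r<1$, let $C(r,s)=\int_0^\infty e^{-\bar rt}m(t)^2\,dt$. Integration by parts gives

$$\bar r\,C=1-\frac2{\bar r+s}\Big(1-\frac1{\bar r+2s}\Big),\qquad\text{so}\qquad\bar r(1-C)=\frac{G(r,s)}{(\bar r+s)(\bar r+2s)}.$$

The function $C$ is strictly increasing in $r$. Moreover

$$G(0,s)=4s,\qquad G(1,s)=-2(s-1)^2,\qquad G(r,1)=(1-r)(2-r)^2 .$$

Hence $r(s)$ is well defined, $r(s)<1$ unless $s=1$, and $G(r,s)\ge0$ for $0\le r\le r(s)$.

Let $r=\min\{r(\tau\mu),r(\tau L)\}$, which is less than $1$ because $\mu<L$. Choose the $s$ that attains this minimum. With $T_j$ the jump times,

$$\int_0^\infty e^{rt}\,\mathbb E[v_t^2]\,dt\ge\sum_{j\ge1}\mathbb E\big[e^{rT_j}v_{T_j}^2(T_{j+1}-T_j)\big]=\sum_{j\ge1}C(r,s)^j=\infty .$$

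So no larger exponent is valid.

**Step 2 (the Lyapunov function).** The function $G(r,\cdot)$ is a concave quadratic with $G(r,0)<0<r\bar r=G(r,r)$. Its roots therefore satisfy $0<s_-<r<s_+$. By Step 1, $[\tau\mu,\tau L]\subseteq[s_-,s_+]$.

Put $w_\pm=\bar r+2s_\pm$, $A=1/w_-$ and $\delta=s_+-s_-$. In the variable $w=\bar r+2s$, we have $G=2(w-1)-rw(w+\bar r)/2$. This gives

$$w_-w_+=4/r,\qquad r(\bar r+s_-)=2(1-A).\tag{25}$$

The second relation shows $A<1$. Also $w_-<1+r<2$, so $A>1/2$. Define

$$\varphi(u)=\tau\big(f(x_\star+u)-f(x_\star)-\langle h_\star,u\rangle\big)-\frac{s_-}2\|u\|^2,$$

$$V(u,v)=A\|u\|^2-r\langle u,v\rangle+\|v\|^2-r\varphi(u).$$

The function $\varphi$ is convex and $\delta$-smooth, and $0\le\varphi(u)\le\delta\|u\|^2/2$. By (25), $A-r\delta/2=rw_-/4>r^2/4$. Hence $V$ is equivalent to $\Psi^{\rm old}$, with constants depending only on $r$.

**Step 3 (contraction).** As in Appendix A.3, the value of $V$ after a jump from $(u,v)$ is at most $\|u-v\|^2$. Along the flow, $\dot u=v-s_-u-e$ with $e=\nabla\varphi(u)$. With $I_2,I_3$ defined as before, (25) gives

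$$\begin{aligned}\dot V+\|u-v\|^2-\bar rV&=-(2A-rs_-)\langle e,u\rangle+r\|e\|^2+r\bar r\varphi(u)\\&=-r\bar r\,I_2-(4A-2)I_3\ \le\ 0 .\end{aligned}$$

Thus the generator $\mathcal L$ of the process satisfies $\mathcal LV\le-rV$. By Dynkin's formula, $e^{rt}V(u_t,v_t)$ is a nonnegative local supermartingale, and hence a supermartingale. This proves the bound.

**Step 4 (the best horizon).** A value $r\in(0,1)$ can be reached by some $\tau$ exactly when $s_+/s_-\ge\kappa$. We have $s_-+s_+=(4-3r\bar r)/(2r)$ and $s_-s_+=(2+\bar r^2)/2$. The condition therefore reads

$$\frac{(4-3r\bar r)^2}{2r^2(2+\bar r^2)}\ge\frac{(\kappa+1)^2}\kappa .$$

As $\kappa\to\infty$ this forces $r\to0$, where the left side is asymptotic to $8/(3r^2)$. So the largest admissible value is $r\sim\sqrt{8/(3\kappa)}$. It is reached at $\tau=s_-/\mu\sim3r/(4\mu)\sim\sqrt{3/(2\mu L)}$. ∎

## B. Quadratic and Non-Quadratic Objectives

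*Proof of Theorem 6.1.* The instances of Lemma A.3 are quadratic, so only the guarantee needs proof. By Theorem 2.1 we may assume $c^2<1-p^2$. Let $\zeta=\min\{\zeta_p(\gamma\mu),\zeta_p(\gamma L)\}\in(p^2,p)$ and $\rho=1-\zeta$.

By Lemma A.1, $P(\rho,\cdot)\ge0$ at $1-\gamma\mu$ and at $1-\gamma L$. By (2), both points lie in $(-\sqrt\rho,\sqrt\rho)$. By Lemma A.2(a), they lie between the two largest roots. So every eigenvalue $y_i$ of $I-\gamma\nabla^2f$ satisfies $y_i^2<\rho$ and $C(\rho,y_i)\le1$.

Work in an orthonormal eigenbasis. For scalars $u,v$, let $u^{(n)}$ be the $n$-th iterate of $u\mapsto y_iu+pv$. Define

$$V_i(u,v)=\sum_{n\ge1}p\,\theta^{n-1}\rho^{-n}\big(u^{(n)}-v\big)^2=\alpha_iu^2-2\omega_iuv+C(\rho,y_i)v^2 .$$

Here $\alpha_i=py_i^2/(\rho-\theta y_i^2)<1$. Since $V_i\ge0$, we also have $|\omega_i|<1$. Moreover

$$\rho V_i(u,v)=\theta V_i(u^{(1)},v)+p(u^{(1)}-v)^2,\qquad V_i(u,v)\le(u-v)^2+2(1-\omega_i)uv .$$

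Let $V=\sum_iV_i/(1-\omega_i)$, where $V_i$ acts on the $i$-th coordinates. By Lemma 5.2, the value of $V$ after a proximal call is at most $\sum_i(\hat u_i-v_i)^2/(1-\omega_i)$. Hence $V$ contracts in expectation by the factor $\rho$.

The identity for $V_i$ and Lemma 5.2 then give $\mathbb E\|u_t-v_t\|^2=\mathcal O(\rho^t)$. Lemma 5.2 also gives

$$\mathbb E\|v_{t+1}\|^2\le\theta\,\mathbb E\|v_t\|^2+p\,\mathbb E\|u_{t+1}-v_{t+1}\|^2 .$$

As $\theta<\rho$, we conclude that $\mathbb E[\Psi_t^{\rm old}]=\mathcal O(\rho^t)$. ∎

*Proof of Proposition 6.2.* For $p=1/2$, (2) and (10) give $\zeta_p(1)=3/8$ and $\zeta_p(1/2)=1/2$. Take $\gamma=1$ and $0<\eta\le1/2$. In this proof, subscripts on $x$ and $u$ denote coordinates in $\mathbb R^2$. Let $\psi$ be the indicator of $\{x_1=0\}$, and let

$$f(x)=\tfrac12\|x\|^2-\tfrac1{16}(x_2+\eta x_1)^2-\tfrac1{16}(x_2-x_1)_+^2 .$$

The subtracted function is convex and $\frac12$-smooth. So $f$ is $\frac12$-strongly convex and $1$-smooth, and $x_\star=h_\star=0$.

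Start at $u=0$ and $v=(1,0)$. The vector $v$ keeps the form $(w,0)$. With $\xi=u_2+\eta u_1$ and $\chi=(u_2-u_1)_+$, the gradient step is

$$\hat u_1=\frac w2+\frac{\eta\xi-\chi}8,\qquad\hat u_2=\frac{\xi+\chi}8 .$$

A proximal call gives $u^+=(0,\hat u_2)$ and $w^+=w-\hat u_1$.

Consider the region $w>0$, $0\le u_1\le w$, $0\le u_2\le\eta w$. In it we have $0\le\xi\le2\eta w$ and $0\le\chi\le\eta w$, so

$$\frac{3w}8\le\hat u_1\le\Big(\frac12+\frac{\eta^2}4\Big)w\le\frac{5w}8,\qquad0\le\hat u_2\le\frac{3\eta w}8 .$$

The region is therefore invariant under both outcomes of the coin. Each proximal call multiplies $w$ by a factor between $\frac12(1-\eta^2/2)$ and $1$.

Let $N_1,N_2$ be two consecutive gaps between proximal calls, and suppose $(N_1,N_2)=(2,1)$. After the first step, $u_1\ge3w/8$. After the second step and its proximal call, $u_1=0$ and $u_2\ge3\eta w/64$. The next call therefore multiplies $w$ by

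$$\frac12+\frac{(1-\eta)u_2}{8w}\ge\frac12\Big(1+\frac{3\eta}{512}\Big).$$

So in all cases, two consecutive calls multiply $w^2$ by at least

$$M(N_1,N_2)=\frac{(1-\eta^2/2)^4}{16}\Big(1+\frac{3\eta}{256}\mathbf 1\{(N_1,N_2)=(2,1)\}\Big).$$

At $\rho=5/8$ we have $\mathbb E[\rho^{-N_1}]=4$. Hence

$$\mathbb E\big[\rho^{-N_1-N_2}M(N_1,N_2)\big]=(1-\eta^2/2)^4(1+c'\eta)$$

for an absolute constant $c'>0$. Fix $\eta$ so small that this exceeds $1$. By continuity, the expectation still exceeds $1$ for some $\rho>5/8$. Applying the argument of (13) to every second proximal call gives $\zeta^\star\le1-\rho<3/8$. ∎

## C. SProxSkip

*Proof of Theorem 6.3.* Let $\hat u$ be the result of the exact gradient step. The stochastic step gives $\hat u+\xi$, where $\xi$ has conditional mean zero and $\mathbb E\|\xi\|^2\le\gamma^2\sigma^2$.

Step 1 of Appendix A.3 applies with $\hat u+\xi$ in place of $\hat u$. So the expected next value of $V$ is at most

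$$\mathbb E\big[W(\hat u+\xi,v)-2B\varphi(\hat u+\xi)\big]\le W(\hat u,v)+A\gamma^2\sigma^2-2B\varphi(\hat u),$$

where we used Jensen's inequality for $\varphi$. By (17), (20) and $A<1$, the right side is at most $\rho V(u,v)+\gamma^2\sigma^2$. Unrolling this recursion proves the theorem. ∎
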